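# A recovery guarantee for Gaussian exit waves from a constant number of defocused images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exit wave reconstruction recovers a complex wave from intensity images taken at several defocus values. We prove that, in the coherent discrete model, a number of images independent of the number $N$ of pixels suffices to recover a standard complex Gaussian wave exactly, with high probability for large $N$. The defocus values can be deterministic and equispaced if the grid size has no small prime factor, or random within a Talbot period for any grid size. The method consists of a spectral initialization, $O(\log N)$ warm-up steps and gradient descent on a least-squares functional with a bounded intensity transformation. It converges linearly at a rate independent of $N$, and it tolerates small bounded noise and a weak smooth regularizer in any fixed unitary dictionary. Under the same assumptions, the network obtained by unfolding the iteration has a generalization bound that does not depend on its depth.

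**Keywords:** Phase retrieval; focal series; TEM imaging; deep unfolding; linear convergence; Wiener chaos; generalization error.

## 1. Introduction

A transmission electron microscope records intensities, while the information about the specimen is carried by the complex *exit wave*. The lost phase is commonly recovered by recording $K$ images at different defocus values and fitting a wave to them iteratively [10, 11]. Atwi and Berkels [1] unfold such an iteration, for a coherent imaging model, into a network with $L$ layers and a learned unitary dictionary. Their bound on parameter perturbations is exponential in $L$, which leads to a generalization bound of order $\sqrt L$. For linear forward models the dependence on $L$ is logarithmic [4].

A generalization bound compares training error with test error, but does not say whether either is small. This leaves two more basic questions open. Does the iteration find the exit wave, and how many images does it need?

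Global guarantees for Fourier measurements mostly concern masks with independent random entries. For semidefinite programming, the number of such masks was reduced from $O(\log^4N)$ [6] to $O(\log^2N)$ [13] and recently to $O(\log N)$ [14]. In the guarantees for nonconvex methods [7, 15] it also grows with $N$. A few specially designed masks determine almost every signal [5], and local convergence results exist for projection methods [8, 19]. These results give no global guarantee for a focal series, where each mask is a chirp with one parameter. For Gaussian signals and randomly subsampled Hadamard matrices, Dudeja and Bakhshizadeh [12] treat constant oversampling, but only for a fixed number of linearized iterations.

We also use a Gaussian signal model. We fix a bounded intensity transformation and a sufficiently large constant $K$, and use one of the focal series in Lemma 1. For large $N$, with probability at least $1-\exp(-N^{1/200})$, the output $x^L$ of the suitably initialized network satisfies

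$$
\frac{1}{\sqrt N}\min_{\vartheta}\|x^L-e^{i\vartheta}\psi\|\le(1-\rho)^L+C(\lambda+\sigma)\qquad\text{for all }L .
$$

Here $\sigma$ is a small noise level, $\lambda$ is the small strength of a smooth regularizer, and $\rho,C>0$ do not depend on $N$ or $K$ (Theorem 1). To our knowledge, this is the first global guarantee for gradient descent with a bounded number of defocused images. In the same setting, the generalization error for $m$ samples obeys

$$
|\mathcal L-\hat{\mathcal L}|\lesssim\sqrt{\frac{N^2\log(Nm)}{m}}+e^{-N^{1/200}}
$$

at every depth (Theorem 2).

The idea of proving regularity only along the trajectory comes from Ma, Wang, Chi and Chen [17]. Their leave-one-out argument needs independent measurements, which a focal series does not provide. We control the derivative of the error with respect to the unknown wave instead. This requires matrix norm bounds without a factor $\log N$. For random Fourier submatrices such bounds appear in [20]. Our proofs view a random matrix as an operator on Wiener chaos, a viewpoint developed in [2], and use the Bernoulli theorem of Bednorz and Latała [3].

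## 2. Forward Model and Unfolded Network

### 2.1 Focal Series

Let $A_1,\dots,A_K\in\mathcal U(N)$ be unitary and let $A\in\mathbb C^{KN\times N}$ be their stack, so that $A^*A=KI$. The data are

$$
\tilde g=|y|^2+\omega,\qquad y=A\psi,\qquad\|\omega\|_\infty\le\sigma\le1 .
$$

The real noise vector $\omega$ is fixed. The wave $\psi$ has independent standard complex Gaussian entries, $\mathbb E|\psi_a|^2=1$. Errors are measured by $\operatorname{dist}(x,x')=\min_\vartheta\|x-e^{i\vartheta}x'\|$.

Write $e(s)=e^{2\pi is}$. For a *focal series*, $N=n^2$, the frequencies $k$ range over $J^2$ for a set $J$ of $n$ consecutive integers, and

$$
A_j\psi=\mathcal F^{-1}(\psi\odot w_j),\qquad w_j(k)=e(t_j|k|^2). \tag{2.1}
$$

Here $\mathcal F$ is the unitary discrete Fourier transform, $\odot$ is the entrywise product, and $t_j$ is the defocus in units of the Talbot distance. Phase aberrations common to all images can be absorbed in $\psi$.

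### 2.2 Variational Formulation

Following [1], we transform the intensities by a strictly increasing function $\gamma$. We require $\gamma\in C^\infty([-1,\infty))$ and $|\gamma^{(k)}(s)|\le C_k(2+s)^{-k-1}$ for $k\ge1$. In particular, $\gamma$ is bounded. One may take $\gamma(s)=s/(2+s)$, or let $\gamma$ agree with the pseudo-Huber transformation of [1] on any prescribed interval $[0,M]$.

With $\varphi(v)=\gamma(|v|^2)$, the objective is $\mathcal D(x)+\mathcal R(\Phi^*x)$, where

$$
\mathcal D(x)=\frac1{2K}\|\varphi(Ax)-\gamma(\tilde g)\|^2,\qquad\Phi\in\mathcal U(N).
$$

The regularizer $\mathcal R$ is convex, $C^2$ and invariant under global phase factors. Examples are $\mathcal R=0$ and smoothed $\ell_1$-norms. We fix a step size $\tau>0$ with $\tau\sup|\nabla\varphi|^2\le1$, and set $\lambda=\tau\sup\|\nabla^2\mathcal R\|$.

### 2.3 The Network and Its Initialization

Fix a smooth function $f\ge0$ supported in $[4,9]$ with

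$$
\int_0^\infty f(s)\,\frac{s}{\sqrt{1+s/9}}\,e^{-s}\,ds=1. \tag{2.2}
$$

The reconstruction has three stages.

1. *Spectral initialization*, in the spirit of [7, 9]. Take a leading eigenvector of $K^{-1}A^*\operatorname{diag}(f(\tilde g))A$ with norm $\sqrt N$.
2. *Warm-up layers.* Apply the following map $\ell_1=\lceil3\log N\rceil$ times, and call the result $x^0$:
$$
x\mapsto\frac1KA^*\Big(f(\tilde g)\odot\frac{Ax}{\sqrt{1+|Ax|^2/9}}\Big).
$$
3. *Main layers.* Starting from $x^0_\Phi=x^0$, set
$$
x_\Phi^{L+1}=\Phi\operatorname{prox}_{\tau\mathcal R}\big(\Phi^*(x^L_\Phi-\tau\nabla\mathcal D(x_\Phi^L))\big).
$$

Up to normalization, the main layers are those of [1], written in terms of the wave instead of its code.

## 3. Preliminaries

We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with inner product $\langle x,x'\rangle=\operatorname{Re}x^*x'$, and write $D$ for the real derivative. The rows of $A$ are $u_\alpha^*$, where $\alpha=(j,a)$ labels image and pixel. Let $G=AA^*$.

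**Assumption 1.** For a given $\eta\in(0,1)$:

- (a) $|G_{\alpha\beta}|\le\mu:=N^{-1/4}$ for $\alpha\ne\beta$.
- (b) $\kappa:=\max\{\|G\odot G\|,\ \|G\odot\bar G-N^{-1}\mathbf 1\mathbf 1^\top\|\}\le\eta^4K$.
- (c) For every $\alpha$, the sum of $|G_{\alpha\beta}|^2$ over all $\beta$ with $|G_{\alpha\beta}|>1/(\eta\sqrt N)$ is at most $8\eta K$.

Since $\kappa\ge1$, part (b) implies $K^{-1/2}\le\eta^2$.

**Lemma 1.** *Fix $\eta$ and $K\ge4\eta^{-4}$. The focal series (2.1) satisfies Assumption 1*

1. *if $t_j=j/n$ and $n>1$ has no prime factor $\le K$;*
2. *with probability at least $1-Ke^{-2\eta^2K}-o(1)$ as $n\to\infty$, if the $t_j$ are independent and uniform in $[0,1]$.*

*Proof.* Put $t=t_j-t_l$. The block $A_jA_l^*$ is the cyclic convolution with $p_t\otimes p_t$, where $p_t(s)=\frac1n\sum_{k\in J}e(tk^2+ks/n)$. The Fourier transform splits $G\odot\bar G$ and $G\odot G$ into the $K\times K$ blocks $X_{q_1}\odot X_{q_2}$ and $Y_{q_1}\odot Y_{q_2}$, with $0\le q_1,q_2<n$ and

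$$
X_q(j,l)=\frac1n\sum_{k\in J}e\big(t([k+q]^2-k^2)\big),\qquad Y_q(j,l)=\frac1n\sum_{k\in J}e\big(t([q-k]^2+k^2)\big).
$$

Here $[\cdot]$ is the representative in $J$ modulo $n$. Subtracting $N^{-1}\mathbf 1\mathbf 1^\top$ removes the block $X_0\odot X_0$.

In case 1, $2(j-l)$ is coprime to $n$ for $j\ne l$. Hence $X_q=I$ for $q\neq0$, and Gauss sums give $|p_t(s)|=|Y_q(j,l)|=n^{-1/2}$. Thus (a) holds, $\kappa\le1+K/n\le2$, and the sum in (c) is at most $1$.

In case 2, for fixed $j$ the differences $t_j-t_l$, $l\neq j$, are independent and uniform modulo $1$. Let $\|\cdot\|_{\mathbb T}$ be the distance to $\mathbb Z$. For any interval $J'\subset J$ and real $s$, Weyl differencing gives

$$
\Big|\sum_{k\in J'}e(tk^2+sk)\Big|^2\le n+2\sum_{q=1}^n\min\Big\{n,\frac1{2\|2tq\|_{\mathbb T}}\Big\}.
$$

The right side has mean $O(n\log n)$. With probability $1-o(1)$, it is at most $n\log^2n$ for all the differences $t$ and their doubles. This gives (a), and it shows that the off-diagonal entries of all $Y_q$ are $o(1)$.

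For $q\ne0$, the entry $X_q(j,l)$ consists of two geometric sums. Its modulus is at most $1/K$ unless $\|2tq\|_{\mathbb T}$ or $\|2t(n-q)\|_{\mathbb T}$ is at most $K/n$. The probability that, for some $q$ and $j$, two different $l\neq j$ satisfy $\|2tq\|_{\mathbb T}\le K/n$ is at most $nK^3(2K/n)^2=o(1)$. Otherwise all absolute row sums of these $X_q$ are at most $4$. Hence $\kappa\le4$.

The contribution of image $l\ne j$ to (c) lies in $[0,1]$ and is at most $\eta n\|p_t\|_3^6\le\eta n\|p_t\|_4^4$. Now $n^3\,\mathbb E\|p_t\|_4^4$ counts the solutions of

$$
k_1^2+k_2^2=k_3^2+k_4^2,\qquad k_1+k_2-k_3-k_4\in\{0,\pm n\}.
$$

The value $0$ gives at most $2n^2$ solutions. Neither of the values $\pm n$ gives more, because the three counts are Fourier coefficients of one nonnegative function. So each contribution has mean at most $6\eta$. Hoeffding's inequality and a union bound over $j$ give (c). ∎

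**Conventions.** From now on Assumption 1 holds. Constants $C$, and those in $O(\cdot)$, depend only on $\gamma,\tau,f$ and on constants named in the hypotheses. They do not depend on $\eta$, $K$ or $N$. We first take $\eta$ small, and then $N$ large in terms of $K$ and $\eta$; the symbol $o(1)$ refers to the latter limit. We put $W=\exp(\log^3N)$. The letter $\varpi$ denotes a number in $[e^{-N^{1/100}},e^{-N^{1/200}}]$.

Let $P_1$ and $P_2$ be the real orthogonal projections onto $\mathbb R\psi$ and $\mathbb Ri\psi$, and let $P=I-P_1-P_2$. For real-linear maps $d_\alpha:\mathbb C\to\mathbb C$ with norms $|d_\alpha|$, define

$$
B[d]=\frac1K\sum_\alpha u_\alpha d_\alpha u_\alpha^* .
$$

From $A^*A=KI$ we get

$$
\|B[d]x\|^2\le\frac1K\sum_\alpha|d_\alpha|^2|u_\alpha^*x|^2,\qquad\|B[d]\|^2\le\|B[|d|^2]\|. \tag{3.1}
$$

Gershgorin's theorem and (a) give

$$
\Big\|\sum_{\alpha\in S}u_\alpha u_\alpha^*\Big\|\le2\qquad\text{if }|S|\le N^{1/4}. \tag{3.2}
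$$

Besides the Gaussian Poincaré, concentration and Sudakov–Fernique inequalities, we use the following two results.

**Proposition 1** (Maurey–Pisier [18, Theorem 2.2]). *Let $\psi'$ be an independent copy of $\psi$, let $F$ be a Lipschitz map into a finite-dimensional space, and let $\Upsilon$ be convex. Then $\mathbb E\,\Upsilon(F(\psi)-\mathbb EF)\le\mathbb E\,\Upsilon(\frac\pi2DF(\psi)\psi')$.*

**Proposition 2** (Bednorz–Latała [3, Theorem 1.1]). *For a bounded set $T\subset\mathbb R^M$, let $b(T)$ and $w(T)$ be the expected suprema of $\sum_\alpha\varepsilon_\alpha t_\alpha$ over $t\in T$, with independent random signs and independent standard Gaussians $\varepsilon_\alpha$, respectively. Then $T\subset T_1+T_2$ for some sets with $\sup_{T_1}\|t\|_1+w(T_2)\le Cb(T)$, where $C$ is universal.*

## 4. Norm Bounds Without Logarithms

Let $Q_\alpha$ be the conditional expectation that integrates out $y_\alpha=u_\alpha^*\psi$ and keeps $\psi-y_\alpha u_\alpha$ fixed. For $\Psi:\mathbb C^N\to\mathbb C^N$, let $\mathcal E(\Psi)=\frac12\mathbb E\|D\Psi\|_F^2$. The first lemma says that $u_\alpha^*\Psi$ depends little on $y_\alpha$, unless $\Psi$ varies rapidly or points along $\psi$.

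**Lemma 2.** *If $\Psi$ is $C^1$ and $\mathbb E\|\Psi\|^2+\mathcal E(\Psi)<\infty$, then*

$$
\frac1K\sum_\alpha\mathbb E|(1-Q_\alpha)u_\alpha^*\Psi|^2\le3\eta^4\,\mathbb E\|\Psi\|^2+8N^{-1/8}\mathcal E(\Psi)+\frac4N\mathbb E|\psi^*\Psi|^2 .
$$

*Proof.* Let $\mathcal K$ be the complex Hilbert space with orthonormal basis $\psi_a,\bar\psi_a$. In the Wiener chaos decomposition [16], $\Psi=\sum_k\Psi_k$, where $\Psi_k\in\mathbb C^N\otimes\mathcal K^{\otimes k}$ is symmetric in its last $k$ factors. Moreover $\mathcal E(\Psi)=\sum_kk\|\Psi_k\|^2$. On this space $Q_\alpha$ acts as $(1-R_\alpha)^{\otimes k}$, where $R_\alpha$ projects onto $\operatorname{span}\{y_\alpha,\bar y_\alpha\}$.

Fix $k$, and let $R_\alpha^{(r)}$ act on the $r$-th copy of $\mathcal K$. For fixed $j$, the $R_{ja}$ are mutually orthogonal. Hence

$$
\Pi_j^r=\sum_au_{ja}u_{ja}^*\otimes R_{ja}^{(r)},\qquad r=1,\dots,k,
$$

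are commuting projections. Put $E_j^r=\Pi_j^r\prod_{r'<r}(1-\Pi_j^{r'})$ and $V_r=\sum_jE_j^r$. Then

$$
\sum_\alpha u_\alpha u_\alpha^*\otimes(1-Q_\alpha)=\sum_j\Big(1-\prod_r(1-\Pi_j^r)\Big)=\sum_rV_r .
$$

The families $(u_\alpha\otimes y_\alpha)$ and $(u_\alpha\otimes\bar y_\alpha)$ are orthogonal to each other, with Gram matrices $G\odot\bar G$ and $G\odot G$. The eigenvector $\mathbf 1$ of $G\odot\bar G$ has eigenvalue $K$ and corresponds to $\sum_ae_a\otimes\psi_a$. Let $\Omega_r$ project onto this vector in the factor $\mathbb C^N$ and the $r$-th copy of $\mathcal K$. Then $\Omega_r\le\Pi_j^r$ for all $j$, and (b) gives

$$
0\le V_r\le\sum_j\Pi_j^r\le\kappa+K\Omega_r .
$$

Let $r\ne r'$. For $j\ne l$, the product $\Pi_j^r\Pi_l^{r'}$ is an orthogonal sum of copies of the matrices $u_{ja}u_{ja}^*u_{lb}u_{lb}^*$, so its norm is at most $\mu$. Also $E_j^rE_j^{r'}=0$. It follows that $\|V_rV_{r'}\|\le K^2\mu$. Choosing $j\neq l$ in $\Omega_r=\Omega_r\Pi_j^r$ also gives $\|\Omega_rV_{r'}\|\le K\mu$.

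The operators $V_r'=(1-\Omega_r)V_r(1-\Omega_r)$ therefore satisfy $0\le V'_r\le\kappa$ and $\|V_r'V'_{r'}\|\le4K^2\mu$. Their sum $S$ obeys $\|S\|^2\le\kappa\|S\|+4k^2K^2\mu$, so $\|S\|\le\kappa+2kK\sqrt\mu$. Since $V_r\le2V_r'+2K\Omega_r$,

$$
\sum_r\langle\Psi_k,V_r\Psi_k\rangle\le(2\kappa+4kK\sqrt\mu)\|\Psi_k\|^2+2K\sum_r\|\Omega_r\Psi_k\|^2. \tag{4.1}
$$

Let $\operatorname{div}\Psi=\sum_a\partial\Psi^{a}/\partial\psi_a$, where $\Psi^a$ are the components of $\Psi$. The annihilation operator $\partial/\partial\psi_a$ is $\sqrt k$ times the contraction of one factor with $\psi_a$. Hence $\sum_{k,r}\|\Omega_r\Psi_k\|^2=N^{-1}\mathbb E|\operatorname{div}\Psi|^2$.

Multiplication by $\bar\psi_a$ equals $\partial/\partial\psi_a$ plus the creation operator of $\bar\psi_a$. The latter adds a factor $\bar\psi_a$, symmetrizes, and multiplies by $\sqrt{k+1}$. Thus

$$
\mathbb E|\psi^*\Psi-\operatorname{div}\Psi|^2\le\sum_k(k+1)\|\Psi_k\|^2=\mathbb E\|\Psi\|^2+\mathcal E(\Psi).
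$$

Summing (4.1) over $k$ proves the claim. ∎

**Proposition 3.** *Let $d_\alpha(\psi)$ be real-linear maps of $\mathbb C$ that are $C^1$ in $\psi$, and let $\zeta_\alpha(\psi)\ge0$ be measurable. Suppose that everywhere*

$$
|d_\alpha|\le c,\qquad|\nabla d_\alpha|+\zeta_\alpha\le W,\qquad|Q_\alpha d_\alpha|\le Q_\alpha\zeta_\alpha .
$$

*Suppose also that, outside an event of probability at most $\varpi$, $\max_\alpha(|\nabla d_\alpha|+\zeta_\alpha)\le c$ and $\|B[\zeta]\|\le z$. Then $\|PB[d]P\|\le C(\eta^2+z)$ with probability at least $1-W^3\varpi$.*

*Proof.* A map $v\mapsto av+b\bar v$ is the sum of $\operatorname{Re}a$, $i\operatorname{Im}a$ and $v\mapsto b\bar v$. Since $P$ commutes with $i$, it suffices to treat symmetric $d_\alpha$. Replacing $d$ by $-d$, it suffices to bound the largest eigenvalue.

Let $\Psi$ be as in Lemma 2 with $\|\Psi\|\le1$. Write $u_\alpha^*\Psi=a_\alpha+b_\alpha$, where $a_\alpha=Q_\alpha u_\alpha^*\Psi$. Since $a_\alpha$ does not depend on $y_\alpha$,

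$$
\mathbb E\langle u_\alpha^*\Psi,d_\alpha u_\alpha^*\Psi\rangle\le\mathbb E\,\zeta_\alpha|a_\alpha|^2+c\,\mathbb E\big(\eta^2|a_\alpha|^2+2\eta^{-2}|b_\alpha|^2\big).
$$

Outside the exceptional event, $\zeta_\alpha|a_\alpha|^2\le2\zeta_\alpha|u_\alpha^*\Psi|^2+2c|b_\alpha|^2$. We sum over $\alpha$ and apply Lemma 2. For a suitable $C_0$ and $H=B[d]-C_0\eta^{-2}\psi\psi^*/N$, this gives

$$
\mathbb E\langle\Psi,H\Psi\rangle\le C_0(\eta^2+z)\mathbb E\|\Psi\|^2+C_0\eta^{-2}N^{-1/8}\mathcal E(\Psi)+NW\varpi. \tag{4.2}
$$

Set $t_0=2C_0(\eta^2+z)$, $\nu=N^{1/50}$ and $\Lambda(t)=(1+e^{-\nu(t-t_0-\eta^2)})^{-1}$. The divided difference of $\Lambda$ at $t,t'$ is at most $\nu\max\{\Lambda(t),\Lambda(t')\}$. Differentiating in an eigenbasis of $H$, with respect to the $2N$ real coordinates of $\psi$, we obtain

$$
\sum_s\|\partial_s\Lambda(H)\|_F^2\le2\nu^2\,\Gamma\operatorname{tr}\Lambda(H)^2,\qquad\Gamma:=\Big\|\sum_s(\partial_sH)^2\Big\| .
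$$

By (3.1), $\Gamma\le C\max_\alpha|\nabla d_\alpha|^2+C\eta^{-4}\|\psi\|^2/N$. So $\Gamma\le C\eta^{-4}$ outside the exceptional event and the event $\|\psi\|^2>2N$. The contribution of the latter is exponentially small in $N$.

Sum (4.2) over the $2N$ columns of $\Lambda(H)$. Since $\nu^2N^{-1/8}=o(1)$,

$$
\mathbb E\operatorname{tr}\big[\Lambda(H)^2(H-t_0)\big]\le N^3W^2\varpi .
$$

Every eigenvalue of $H$ contributes at least $-e^{-2\nu\eta^2}\ge-\varpi$ to this trace. An eigenvalue above $t_0+\eta^2$ contributes at least $\eta^2/4$. Such an eigenvalue therefore exists with probability at most $W^3\varpi/6$. Finally, $PHP=PB[d]P$. ∎

In scalar expectations, $y$ denotes a single standard complex Gaussian variable.

**Corollary 1.** *Let $d(y)$, $y\in\mathbb C$, be a smooth field of symmetric maps with $d(y)y=d^{\rm rad}(|y|)y$ and $d(y)iy=d^{\rm tan}(|y|)iy$. Suppose that $d$, $Dd$, and the first two derivatives of these two vector fields are bounded by $c$. Then, with probability at least $1-W^4e^{-N^{1/100}}$,*

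$$
B[d(y_\alpha)]=\tfrac12\mathbb E[d^{\rm rad}+d^{\rm tan}]\,P+\mathbb E[d^{\rm rad}|y|^2]\,P_1+\mathbb E[d^{\rm tan}|y|^2]\,P_2+O(\eta^2).
$$

*Proof.* The mean of $d$ is the scalar $\frac12\mathbb E[d^{\rm rad}+d^{\rm tan}]$. Proposition 3, applied to $d-\mathbb Ed$ with $\zeta=0$, gives the block $PB[d]P$.

Let $q(y)=d^{\rm rad}(|y|)y$ and $a=\mathbb E[d^{\rm rad}|y|^2]$. Gaussian integration by parts gives $\mathbb EDq=a$. The odd map $R(\psi)=B[d]\psi-a\psi$ has derivative $B[Dq-a]$. By Proposition 3 and $\operatorname{rank}(I-P)=2$, we have $\mathbb E\|DR\|_F^2\le C\eta^4N$. The Poincaré inequality and concentration of the $C$-Lipschitz function $\|R\|$ give $\|R\|\le C\eta^2\sqrt N$, except with exponentially small probability.

The same argument applies to $B[d]i\psi$. Since $B[d]$ is symmetric, this determines all remaining blocks. ∎

We next study how the error of an iterate is distributed over the pixels. Define

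$$
\xi(v)=\frac{|v|^2}{1+|v|^2},\qquad\Xi(h)=\|B[\xi(u_\alpha^*h)]\|,\qquad T=\{(|u_\alpha^*x|^2)_\alpha:\|x\|\le1\}.
$$

**Lemma 3.** *We have $T\subset T_1+T_2$, where $\sup_{T_1}\|t\|_1+w(T_2)\le C\sqrt K$ and $\sup_{T_2}\|t\|_2\le CKN^{-1/8}$.*

*Proof.* Let $X=\sum_\alpha\varepsilon_\alpha u_\alpha u_\alpha^*$ with independent signs, and let $k=\lceil\log N\rceil$. Let $\Psi=\sum_{|S|\le k}\hat\Psi(S)\prod_{\alpha\in S}\varepsilon_\alpha$ be a $\mathbb C^N$-valued polynomial. Split $u_\alpha^*\Psi=a_\alpha+b_\alpha$, where $b_\alpha$ collects the terms containing $\varepsilon_\alpha$. By (3.2),

$$
\sum_\alpha\mathbb E|b_\alpha|^2=\sum_S\sum_{\alpha\in S}|u_\alpha^*\hat\Psi(S)|^2\le2\,\mathbb E\|\Psi\|^2 .
$$

Hence $|\mathbb E\langle\Psi,X\Psi\rangle|\le2\sum_\alpha\mathbb E|a_\alpha||b_\alpha|\le3\sqrt K\,\mathbb E\|\Psi\|^2$. So the compression of $X$ to polynomials of degree at most $k$ has norm at most $3\sqrt K$. Applying it $k$ times to constant vectors gives $\mathbb E\operatorname{tr}X^{2k}\le N(3\sqrt K)^{2k}$. Therefore $b(T)\le\mathbb E\|X\|\le5\sqrt K$.

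Decompose each $t\in T$ as $t_1+t_2$ by Proposition 2. Clip the entries of $t_2$ to $[-\varrho,\varrho]$, where $\varrho=KN^{-1/4}$, and move the excess to $t_1$. By the Sudakov–Fernique inequality, this does not increase $w(T_2)$.

The excess has $\ell_1$-norm at most $\|t_1\|_1+\sum_{t_\alpha>\varrho}t_\alpha$. Since $\|t\|_1\le K$, the last sum has at most $N^{1/4}$ terms, so it is at most $2$ by (3.2). The clipped vector has squared norm at most $\varrho\|t_2\|_1\le CK^2N^{-1/4}$. ∎

**Proposition 4.** *Let $h:\mathbb C^N\to\mathbb C^N$ be odd and $C^1$, with $\|Dh\|\le W$. Suppose that $\|Dh\|\le c$ and $\|Dh\,P\|\le\epsilon\le1$ outside an event of probability at most $\varpi$. Then $\Xi(h(\psi))\le C(\eta^2+\epsilon^{3/2})$ with probability at least $1-W^5\varpi$.*

*Proof.* Write $\xi=(\xi(u_\alpha^*h))_\alpha$. Since $\mathbb Eh=0$, the Poincaré inequality gives $\mathbb E\xi_\alpha\le2\epsilon^2+2b_\alpha+o(1)$. Here $b_\alpha$ is the integral of $\|u_\alpha^*Dh(I-P)\|^2$ over the nonexceptional event. As $\sum_\alpha b_\alpha\le2Kc^2$, all but $N^{1/4}$ of the $b_\alpha$ are $o(1)$. By (3.2) and $\xi_\alpha\le1$,

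$$
\|B[\mathbb E\xi]\|\le2\epsilon^2+3/K .
$$

Let $Z(v)=\sup_{t\in T_2}\langle v,t\rangle$. Since $K\,\Xi(h)=\sup_T\langle\xi,t\rangle$, Lemma 3 gives

$$
\Xi(h)\le C(\eta^2+\epsilon^2)+Z(\xi-\mathbb E\xi)/K. \tag{4.3}
$$

Suppose that the derivative bounds and $\Xi(h)\le\Xi_0$ hold outside an event of probability at most $\varpi'$, where $\varpi'\ge\varpi$. Since $|\nabla\xi(v)|^2\le4\xi(v)$, we then have $\|D\xi\,P\|\le2\epsilon\sqrt{K\Xi_0}$ and $\|D\xi\|\le C\sqrt K$.

For such $\psi$, consider $Z(\frac\pi2D\xi\,\psi')$ as a function of $\psi'$. By Lemma 3 and the Sudakov–Fernique inequality, its mean is at most $CK\epsilon\sqrt{\Xi_0}+o(1)$. The term $o(1)$ accounts for the two-dimensional component $(I-P)\psi'$. Its Lipschitz constant is at most $CK^{3/2}N^{-1/8}$.

Apply Proposition 1 with $\Upsilon=(Z-CK\epsilon\sqrt{\Xi_0}-1)_+$. Use Gaussian concentration for these $\psi$, and $\|Dh\|\le W$ for the others. This gives $\mathbb E\,\Upsilon(\xi-\mathbb E\xi)\le W^2\varpi'$. By Markov's inequality and (4.3),

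$$
\Xi(h)\le C\big(\eta^2+\epsilon^2+\epsilon\sqrt{\Xi_0}\big)
$$

with probability at least $1-W^2\varpi'$. Use this first with $\Xi_0=1$, and then with $\Xi_0=C(\eta^2+\epsilon)$. ∎

## 5. Linear Convergence

Throughout this section, $\lambda+\sigma\le\eta^2$. Both kinds of layer have the form

$$
F(x)=F_0(x)+p(x,\psi),\qquad F_0(x)=\tfrac1KA^*\phi(Ax,A\psi).
$$

For the warm-up and main layers, respectively,

$$
\phi(v,y)=\frac{f(|y|^2)\,v}{\sqrt{1+|v|^2/9}},\qquad\phi(v,y)=v-\tau(\varphi(v)-\varphi(y))\nabla\varphi(v).
$$

The term $p$ collects the effects of noise and regularization. It is $C^1$ and vanishes at the origin. The decay of the derivatives of $\gamma$ and the bound $\|D\operatorname{prox}_{\tau\mathcal R}-I\|\le\lambda$ give $\|Dp\|\le C(\lambda+\sigma)$. Moreover $F(e^{i\vartheta}x)=e^{i\vartheta}F(x)$.

The derivatives of $\phi$ of orders one to three are bounded, and

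$$
|D\phi(y+v,y)-D\phi(y,y)|\le C\min\Big\{1,\frac{|v|}{1+|y|}\Big\}. \tag{5.1}
$$

For the warm-up layers this holds because $f$ has compact support. For the main layers, the $v$-derivative of $D\phi(v,y)$ is $O((1+|v|)^{-1})$. This proves (5.1) for $|v|\le(1+|y|)/2$, and boundedness covers the other case.

**Remark 1.** Let $\phi_v,\phi_y$ denote the two partial derivatives of $\phi$, and put

$$
d(y,v)=(\phi_v+\phi_y)(y+v,y)-1,\qquad d^0(y)=d(y,0).
$$

In both cases $\mathbb E[\bar y\,\phi(y,y)]=1$, by (2.2) for the warm-up layers. So $\mathbb Ed^0=0$ by integration by parts.

Apply Corollary 1 to $\phi_v(y,y)$, $d^0(y)$ and $f(|y|^2)$. We obtain an event $\mathcal G$, of probability at least $1-W^5e^{-N^{1/100}}$, on which $\|\psi\|^2=(1+o(1))N$, $\max_\alpha|y_\alpha|\le N^{1/4}$, and

$$
DF_0(\psi)=\theta_0P+\theta_1P_1+P_2+O(\eta^2),\qquad\|B[d^0]P\|\le C\eta^2, \tag{5.2}
$$

$$
B[f(|y_\alpha|^2)]=(\mathbb Ef)P+\mathbb E[f|y|^2](I-P)+O(\eta^2). \tag{5.3}
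$$

For the main layers, $\theta_0=1-\frac\tau2\mathbb E|\nabla\varphi|^2$ and $\theta_1=1-\tau\mathbb E[|\nabla\varphi|^2|y|^2]$. For the warm-up layers, (2.2) and the support of $f$ give

$$
\theta_0\le\mathbb Ef\le\sqrt2/4,\qquad\theta_1\le9/13,\qquad\mathbb E[f|y|^2]\ge1 .
$$

Fix $\rho>0$ such that $0\le\theta_0,\theta_1\le1-2\rho$ in both cases. Since $DF_0(\psi)i\psi=iF_0(\psi)$, (5.2) also gives

$$
\|F(\psi)-\psi\|\le C\eta^2\sqrt N. \tag{5.4}
$$

**Definition 1.** A point is *regular* if it has the form $e^{i\vartheta}(\psi+h)$ with $\|h\|\le\eta\sqrt N$ and $\Xi(h)\le\eta$.

**Lemma 4.** *On $\mathcal G$, every layer satisfies $\operatorname{dist}(F(x),F(x'))\le(1-\rho)\operatorname{dist}(x,x')$ for regular $x,x'$. For the warm-up layer, the same holds with factor $0.8$ for all $x,x'$ within distance $\eta\sqrt N$ of $\psi$.*

*Proof.* Choose phases such that $x=\psi+h$, $x'=e^{i\vartheta}(\psi+h')$ and $\|x-x'\|=\operatorname{dist}(x,x')$. Then $|\vartheta|\le C\eta$ and $\langle ix,x-x'\rangle=0$. Hence

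$$
\|P_2(x-x')\|\le2\eta\|x-x'\|. \tag{5.5}
$$

Let $x,x'$ be regular. By (5.1), on the segment between them $\phi_v$ differs from its value at $\psi$ by at most $C(\xi(u_\alpha^*h)^{1/2}+\xi(u_\alpha^*h')^{1/2}+|\vartheta|)$. By (3.1) and (5.2), on this segment

$$
DF=\theta_0P+\theta_1P_1+P_2+O(\sqrt\eta). \tag{5.6}
$$

Together with (5.5), this proves the first claim.

For the warm-up layer, $0\preceq\phi_v(v,y)\preceq f(|y|^2)$ for all $v$. So $\|P\,DF_0\,P\|\le\mathbb Ef+C\eta^2$ at every point, by (5.3). By (3.1) and (5.1), every $x''$ satisfies

$$
\|(DF_0(x'')-DF_0(\psi))(I-P)\|\le C\|x''-\psi\|/\sqrt N .
$$

As $DF_0$ is symmetric, $DF=P\,DF_0\,P+\theta_1P_1+P_2+O(\eta)$ on the segment. With (5.5), the contraction factor is at most $9/13+C\eta\le0.8$. ∎

It remains to show that the iterates are regular. We do this for an auxiliary sequence that starts at $\psi$ and whose phase is aligned with $\psi$ after each step. Let $\ell_2=\lceil\rho^{-1}\log N\rceil$. Let $F_{(\ell)}$ be the warm-up layer for $\ell<\ell_1$ and the main layer afterwards. Fix $\chi\in C_c^\infty((0,\infty))$ with $\chi=1$ on $[\frac12,2]$. Define $h_0=0$ and

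$$
\tilde x=F_{(\ell)}(\psi+h_\ell),\qquad z=\frac{\psi^*\tilde x}{N},\qquad h_{\ell+1}=\chi\Big(\frac{\|\psi\|^2}N\Big)\Big(\chi(|z|)\frac{\bar z}{|z|}\tilde x-\psi\Big).
$$

Each $h_\ell$ is an odd $C^1$ function of $\psi$. By induction, $\|h_\ell\|\le C^\ell\sqrt N$ and $\|Dh_{\ell+1}\|\le C^{\ell+1}(1+\|Dh_\ell\|)$ everywhere. Thus $\|Dh_\ell\|\le\exp(C\log^2N)=o(W)$ for $\ell\le\ell_1+\ell_2$.

**Lemma 5.** *There are constants $c_1,\dots,c_4$ such that, with probability at least $1-e^{-N^{1/200}}$, the event $\mathcal G$ occurs, all cutoffs equal $1$, and every $h=h_\ell$ with $\ell\le\ell_1+\ell_2$ satisfies $\Xi(h)\le\eta/4$ and*

$$
\|h\|\le c_1\eta^2\sqrt N,\qquad\|Dh\|\le c_2,\qquad\max_\alpha|u_\alpha^*Dh\,u_\alpha|\le c_3\eta,\qquad\|Dh\,P\|\le c_4\eta. \tag{5.7}
$$

Here $u_\alpha^*Dh\,u_\alpha$ is the real-linear map $v\mapsto u_\alpha^*Dh(vu_\alpha)$.

*Proof.* We choose $c_1,\dots,c_4$ in this order, and then $\eta$. Once $c_1$ and $c_2$ are fixed, $C$ may depend on them, but never on $c_3$ or $c_4$.

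The bounds hold for $h_0=0$. Suppose that $\mathcal G$ and (5.7) hold for $h=h_\ell$ outside an event of probability at most $\varpi$. Proposition 4 gives

$$
\Xi(h)\le C\big(\eta^2+(c_4\eta)^{3/2}\big)\le\eta/4
$$

outside a further event of probability at most $W^5\varpi$. In particular, $\psi+h$ is regular. We prove (5.7) for $h^+=h_{\ell+1}$.

*First bound.* By (5.4) and the Lipschitz continuity of $F$, $\|\tilde x-\psi\|\le C(1+c_1)\eta^2\sqrt N$. So the cutoffs equal $1$ near $\psi$, and $\psi+h^+=e^{-i\vartheta}\tilde x$ with $\vartheta=\arg z=O(\eta^2)$. By Lemma 4 and (5.4),

$$
\|h^+\|=\operatorname{dist}(\tilde x,\psi)\le(1-\rho)c_1\eta^2\sqrt N+C\eta^2\sqrt N .
$$

Take $c_1=C/\rho$.

*Second bound.* Put $v_\alpha=u_\alpha^*h$ and $d_\alpha=d(y_\alpha,v_\alpha)$. The chain rule gives

$$
D\tilde x=I+DF(\psi+h)\,Dh+B[d]+O(\eta^2),
$$

$$
Dh^+=e^{-i\vartheta}D\tilde x-I-i(\psi+h^+)\,D\vartheta,\qquad\|D\vartheta\|\le C(1+c_2)/\sqrt N .
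$$

The projection $I-P_2$ annihilates $i\psi$. Differentiating $\langle i\psi,h^+\rangle=0$ gives $\|P_2Dh^+\|\le\|h^+\|/\|\psi\|$. With (5.6), we obtain

$$
Dh^+=\big(\theta_0P+\theta_1P_1+O(\sqrt\eta)\big)Dh+(I-P_2)B[d]+O\big((1+c_2)\eta^2\big). \tag{5.8}
$$

So $\|Dh^+\|\le(1-\rho)c_2+\sup|d|+1$. Take $c_2=(\sup|d|+1)/\rho$.

*Third bound.* By (5.1), $|d_\beta-d^0(y_\beta)|\le C\xi(v_\beta)^{1/2}$. We split the following sum as in Assumption 1(c), and use the Cauchy–Schwarz inequality with $\sum_\beta|G_{\alpha\beta}|^2=K$:

$$
|u_\alpha^*B[d-d^0]u_\alpha|\le\frac CK\sum_\beta|G_{\alpha\beta}|^2\xi(v_\beta)^{1/2}\le C\Big(8\eta+\frac{\|h\|}{\eta\sqrt N}\Big)\le C\eta .
$$

Also $\|(I-P)u_\alpha\|=|y_\alpha|/\|\psi\|=o(1)$. Hence (5.2) and (5.8) give

$$
|u_\alpha^*Dh^+u_\alpha|\le(1-\rho)c_3\eta+C\eta+Cc_4\eta^{3/2}.
$$

This is at most $c_3\eta$ if $c_3=(C+1)/\rho$ and $\eta$ is small.

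*Fourth bound.* By (3.1) and (5.1), $\|B[d-d^0]^\top(I-P)\|\le C\|h\|/\sqrt N$. With (5.2), this gives $\|(I-P)B[d]P\|\le C\eta^2$.

For the block $PB[d]P$ we use a cancellation. Let $\bar d(v)=\mathbb E_y\,d(y,v)$. Since $\phi(-v,-y)=-\phi(v,y)$, the function $\bar d$ is even. It vanishes at $0$, is bounded, and has bounded second derivatives. Therefore $|\bar d(v)|\le C\xi(v)$.

Keep $\psi-y_\alpha u_\alpha$ fixed and regard $v_\alpha$ as a function of $y=y_\alpha$. Its derivative is $u_\alpha^*Dh\,u_\alpha$. If $y'$ is an independent copy of $y$, then

$$
|Q_\alpha d_\alpha|\le\mathbb E|\bar d(v_\alpha(y'))|+C\,\mathbb E|v_\alpha(y)-v_\alpha(y')| .
$$

Apply Proposition 1 in the single variable $y$ to the last term. This gives

$$
|Q_\alpha d_\alpha|\le Q_\alpha\zeta_\alpha,\qquad\zeta_\alpha:=C\big(\xi(v_\alpha)+|u_\alpha^*Dh\,u_\alpha|\big).
$$

Moreover $|\nabla d_\alpha|+\zeta_\alpha\le C(1+\|Dh\|)$ everywhere, and $\|B[\zeta]\|\le C(1+c_3)\eta$ outside the exceptional events. Proposition 3 gives $\|PB[d]P\|\le C(1+c_3)\eta$. By (5.8),

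$$
\|Dh^+P\|\le(1-\rho)c_4\eta+C(1+c_3)\eta .
$$

Take $c_4=C(1+c_3)/\rho$.

Each step multiplies the bound on the failure probability by at most $W^9$. After $O(\log N)$ steps, this bound is $\exp(C\log^4N-N^{1/100})\le e^{-N^{1/200}}$. ∎

**Theorem 1.** *Fix $\gamma,\tau,f$ as in Section 2. There are constants $\eta,\rho\in(0,1)$ and $C$, and for each $K$ a number $N_0(K)$, with the following property. Let $N\ge N_0(K)$ and let $A$ satisfy Assumption 1 with this $\eta$. Fix $\Phi\in\mathcal U(N)$, a regularizer and a noise vector as in Section 2, with $\lambda+\sigma\le\eta^2$. Then, with probability at least $1-e^{-N^{1/200}}$ over the standard complex Gaussian wave $\psi$, for all $L\ge0$,*

$$
\operatorname{dist}(x_\Phi^L,\psi)\le\big((1-\rho)^L+C(\lambda+\sigma)\big)\sqrt N. \tag{5.9}
$$

*On the same event, for all $L\geq 0$ and all $\Phi'\in\mathcal U(N)$ with $\|\Phi'-\Phi\|\le N^{-1/2}$,*

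$$
\operatorname{dist}(x_{\Phi'}^L,x_\Phi^L)\le C\lambda\sqrt N\,\|\Phi'-\Phi\|. \tag{5.10}
$$

*Proof.* Work on the event of Lemma 5, and put $\hat x_\ell=\psi+h_\ell$. Since $\xi(v+v')\le2\xi(v)+2|v'|^2$, every point within distance $\eta$ of some $\hat x_\ell$ is regular.

The matrix of the spectral initialization differs from (5.3) by $O(\sigma)$, and $\mathbb E[f|y|^2]-\mathbb Ef>\frac12$. So the spectral initialization lies within $C\eta^2\sqrt N$ of $\psi=\hat x_0$. The second part of Lemma 4 gives

$$
\operatorname{dist}(x^0,\hat x_{\ell_1})\le0.8^{\ell_1}C\eta^2\sqrt N=o(1).
$$

By its first part and induction, the same bound holds for $\operatorname{dist}(x^L_\Phi,\hat x_{\ell_1+L})$ when $L\le\ell_2$.

As long as the iterates up to $x_\Phi^L$ are regular, Lemma 4 also gives $\operatorname{dist}(x_\Phi^{L+1},x_\Phi^L)\le2\eta\sqrt N(1-\rho)^L$. The sum of these bounds over $L\ge\ell_2$ is $o(1)$. By induction, every $x^L_\Phi$ lies within $\eta/2$ of some $\hat x_\ell$ and is regular.

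The point $\psi$ is regular, and $F_0(\psi)=\psi$ for the main layers. Hence

$$
\operatorname{dist}(x_\Phi^{L+1},\psi)\le(1-\rho)\operatorname{dist}(x_\Phi^L,\psi)+C(\lambda+\sigma)\sqrt N,
$$

which proves (5.9).

Let $\Delta_L=\operatorname{dist}(x^L_{\Phi'},x^L_\Phi)$, so that $\Delta_0=0$. The map $\operatorname{prox}_{\tau\mathcal R}-\operatorname{id}$ is $\lambda$-Lipschitz and vanishes at $0$. If $\Delta_L\le\eta/2$, then $x^L_{\Phi'}$ is regular, and so

$$
\Delta_{L+1}\le(1-\rho)\Delta_L+C\lambda\sqrt N\|\Phi'-\Phi\| .
$$

Since $C\lambda/\rho\le\eta/2$, induction gives (5.10). ∎

**Corollary 2.** *Fix $K\ge4\eta^{-4}$, with $\eta$ from Theorem 1. Consider the focal series $t_j=j/n$, where $n$ is large and has no prime factor $\le K$. Let $\omega=0$ and $\mathcal R=0$. For all waves outside a set of standard Gaussian measure at most $e^{-N^{1/200}}$,*

$$
\operatorname{dist}(x^L,\psi)\le(1-\rho)^L\sqrt N\qquad\text{for all }L\ge0 .
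$$

*For arbitrary large $n$, the same holds for all $(t_1,\dots,t_K)\in[0,1]^K$ outside a set of measure at most $Ke^{-2\eta^2K}+o(1)$.*

*Proof.* Combine Lemma 1 and Theorem 1. ∎

**Remark 2.** Each layer costs $2K$ fast Fourier transforms. The proof needs the eigenvector only up to an error $\eta^2\sqrt N$. By the spectral gap in (5.3), $O(\log N)$ power iterations from a random start achieve this with high probability. In Corollary 2, relative accuracy $\varepsilon$ therefore costs $O(KN\log N\,\log(N/\varepsilon))$ operations.

**Remark 3.** Some waves must be excluded, since all plane waves of equal amplitude produce the same images. On the other hand, multiplying a white Gaussian illumination by a fixed phase pattern does not change its law. So Corollary 2 applies to every fixed pure phase object under a known illumination of this kind.

## 6. Generalization Error Bound Independent of the Depth

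The perturbation bound (5.10) is local, and its exceptional set depends on $\Phi$. It is nevertheless enough for a covering argument.

Consider $m$ independent, identically distributed samples. Each consists of a standard complex Gaussian wave and an independent noise vector with $\|\omega\|_\infty\le\sigma$. We use the loss

$$
l_L(\Phi)=\min\{1,N^{-1/2}\operatorname{dist}(x^L_\Phi,\psi)\}.
$$

Let $\mathcal L_L(\Phi)$ be its expectation and $\hat{\mathcal L}_L(\Phi)$ its sample mean.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $L\ge0$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{\Phi\in\mathcal U(N)}|\mathcal L_L(\Phi)-\hat{\mathcal L}_L(\Phi)|\le C\sqrt{\frac{N^2\log(Nm)+\log(1/\delta)}m}+2e^{-N^{1/200}} .
$$

*Proof.* Let $r=(Nm)^{-1/2}$. By the volumetric bound, $\mathcal U(N)$ has an $r$-net in the operator norm with at most $(1+2/r)^{2N^2}$ points. For a net point $\Phi$, let $b_\Phi$ be the indicator of the event that (5.10) fails for some depth or some admissible $\Phi'$. Conditioning on the noise, Theorem 1 gives $\mathbb Eb_\Phi\le e^{-N^{1/200}}$.

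If $\|\Phi'-\Phi\|\le r$, then $|l_L(\Phi')-l_L(\Phi)|\le Cr+b_\Phi$ for every sample. Writing $\hat b_\Phi$ for the sample mean of $b_\Phi$, we get

$$
|\mathcal L_L(\Phi')-\hat{\mathcal L}_L(\Phi')|\le|\mathcal L_L(\Phi)-\hat{\mathcal L}_L(\Phi)|+|\hat b_\Phi-\mathbb Eb_\Phi|+2\,\mathbb Eb_\Phi+2Cr .
$$

Hoeffding's inequality and a union bound over the net control the first two terms. ∎

Thus, for Gaussian waves and the initialization of Section 2.3, the exponential growth allowed by the perturbation bound of [1] does not occur with high probability. The factor $\sqrt L$ then disappears from the generalization bound.

The results have clear limits. They do not cover the unbounded pseudo-Huber transformation or the nonsmooth $\ell_1$-norm. They also do not cover apertures, partial coherence, a strong unscattered beam, or defocus ranges too short for Assumption 1. The Gaussian model has no sparse structure, so Theorem 2 does not show that learning a dictionary is beneficial. The constant number of images is not optimized, and we do not know whether the warm-up layers are necessary.
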